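\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{\bf Small rotations and a one-shot quantum joint\\ typicality lemma without augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen's one-shot quantum joint typicality lemma provides a single test that separates a multipartite state from all the products of its marginals. It does so only after the state has been perturbed into a much larger Hilbert space. We ask whether this augmentation is needed, and show that it is not if one allows a dimension independent loss.

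For any $k$ finite dimensional systems and $0<\delta\le1$, we construct a random unitary $U$ on those systems that is within $\delta$ of the identity in operator norm and does not depend on the state. For every state $\rho$ and $0<\epsilon<1$, one projector accepts $U\rho U^\dagger$ with error $O_k(\delta^{-k(k+1)}\epsilon)$ and rejects the product of its marginals over every partition. On average over $U$, its false acceptance probabilities are at most $O_k(\epsilon^{-k-1})$ times those of the optimal error $\epsilon$ tests for $\rho$, chosen separately for each partition.

For $n$ copies of a state we determine how small the rotation can be. Rotations of any subexponentially small size attain all the Stein exponents at once, and one sequence of rotations serves all states. For a full rank tripartite state with non-zero modular commutator, no exponentially small perturbation on the same space attains them.
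\end{abstract}

\section{Introduction}

A decoder in a communication network has to rule out several kinds of wrong message at once. Each kind comes with its own hypothesis test, and the decoder needs their intersection. Sen~\cite{sen} constructed a quantum intersection of this type using two tools. \emph{Tilting} turns the state slightly towards new directions, and \emph{augmentation} adds large registers that supply those directions. His lemma is therefore about a state on a system much bigger than the given one. In this paper we study the following question: does every multipartite state have a jointly typical neighbour \emph{in its own Hilbert space}?

\subsection{Intersections and augmentation}

Let $\rho$ be a state on $A_1\otimes\cdots\otimes A_k$, with marginals $\rho_S$ for $S\subseteq[k]$. For a partition $\sP$ of $[k]$, put
\[
\rho_\sP:=\bigotimes_{S\in\sP}\rho_S,\qquad
\beta_\sP:=2^{-D_H^\epsilon(\rho\|\rho_\sP)}
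=\min\{\Tr[\Lambda\rho_\sP]:0\le\Lambda\le I,\ \Tr[\Lambda\rho]\ge1-\epsilon\}.
\]
If $\rho$ is classical, the pointwise minimum of the optimal tests accepts $\rho$ with error $O_k(\epsilon)$ and accepts each $\rho_\sP$ with probability at most $\beta_\sP$.

In the quantum case with local dimension $d$, the basic form of Sen's lemma attaches a register of dimension $d^{O(k^2)}$ to each party. It produces a state $\rho'$ near the augmented $\rho$ and a test that accepts $\rho'$, the distance and the error both being $O_k(\epsilon^{1/4k})$. The test accepts $\rho'_\sP$ with probability at most $\beta_\sP$ for every bipartition $\sP$. The new registers are large for a reason. Tilting creates unwanted terms in the marginals, and these must be diluted below $\beta_\sP$, which can be an inverse power of $d$. We show in Section~\ref{sec:iid} that labels of this kind really do need a number of qubits linear in the block length.

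\subsection{Tilting inside the original space}

We replace the new directions by a random matrix $G$ acting on a set $T$ of parties, and rotate the state by $U=e^{i\theta G}$. If $T$ lies inside one block of $\sP$, then $\rho_\sP$ is rotated coherently by $U$. A test that knows $G$ can interfere with this rotation. If $\sP$ cuts $T$, most of the coherence is lost. This lets us build a switch: out of two tests we make one that acts like the first in one case and like the second in the other.

With no extra room, the unwanted terms cannot be made negligible. Our main observation is that they are dominated by \emph{other products of marginals}, in which the parties of $T$ have been merged into one. Each of these carries a dimension factor that pays for the merging. So the unwanted terms pose the same problem for fewer parties, and a recursion of depth at most $k(k+1)/2$ removes them. This gives the following statement, which is proved in a stronger form as Theorem~\ref{thm:main}.

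\begin{quote}\em
Let $\rho$ be a state of $k$ finite dimensional systems, $0<\epsilon<1$ and $0<\delta\le1$. There are a unitary $U$ with $\|U-I\|_\infty\le\delta$ and a projector $\Pi$, on the same space, such that $\rho':=U\rho U^\dagger$ satisfies:
\begin{enumerate}
\item $\Tr[\Pi\rho']\ge1-C_k\,\delta^{-k(k+1)}\epsilon$;
\item $\Tr[\Pi\rho'_\sP]\le C_k\,\epsilon^{-k-1}\,2^{-D_H^\epsilon(\rho\|\rho_\sP)}$ for every partition $\sP$.
\end{enumerate}
The constant $C_k$ depends only on $k$.
\end{quote}

In particular $\rho'$ has the spectrum of $\rho$, and is pure if $\rho$ is. Equivalently, one can leave the state alone and turn the tensor product structure through a small angle.

\subsection{Related work}

The closest work is Sen's paper~\cite{sen}, from which we take the idea of tilting a state so that different products of marginals point in different directions. Our result removes the augmentation, but it is weaker than Sen's in other respects. It has the extra factor $C_k\epsilon^{-k-1}$. Balancing distance against error gives $\epsilon^{1/(k^2+k+1)}$ in place of $\epsilon^{1/4k}$. It does not keep classical registers classical, and it does not allow an arbitrary fixed state as a factor of the negative hypothesis.

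Ding, Gharibyan, Hayden and Walter~\cite{ding} derived a multiparty packing lemma from Sen's lemma. Wilde~\cite{wilde} recently proved a packing bound that uses deterministic message labels and needs no separate smoothing estimate. His labels are removed from the final decoder, but the tilted states still live in an enlarged space. We know of no earlier version of the joint typicality lemma in which the enlargement is even bounded independently of the dimensions.

Two negative results might suggest that no such version exists. Mosonyi, Szil\'agyi and Weiner~\cite{msw} showed that the optimal Stein exponents against two arbitrary alternatives need not be attainable together. Collins~\cite{collins} disproved the multiparty typicality and simultaneous smoothing conjectures~\cite{dutil,drescher}, which also ask for a well behaved neighbour in the original space. Our theorem shows that such a neighbour does exist when typicality is certified by a test, rather than by the spectra of the marginals.

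Several ingredients are borrowed. Our treatment of commuting alternatives uses the pair of eigenbases of Nussbaum and Szko{\l}a~\cite{ns} and Li~\cite{li}. Fact~\ref{fact:dr} is due to Datta and Renner~\cite{dr}. Combining a Poincar\'e inequality with integration by parts is standard in random matrix theory~\cite{ps}. The modular commutator was introduced by Kim, Shi, Kato and Albert~\cite{kska}, and its role as a derivative along a modular flow appears in~\cite{fsv}.

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:tilt} bounds the effect of one random rotation on a product of marginals. Section~\ref{sec:switch} builds the switch and illustrates it on two crossing marginals. Section~\ref{sec:main} proves the joint typicality lemma from a technical proposition, whose proof is in Appendix~\ref{sec:app}. Section~\ref{sec:iid} treats many copies of a state, and Section~\ref{sec:concl} lists open problems.

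\section{Preliminaries}\label{sec:prelim}

The space $A_i$ has finite dimension $d_i$. We assume $d_i\ge2$, since one dimensional parties can be deleted. We write $A_T:=\bigotimes_{i\in T}A_i$, $d_T:=\dim A_T$ and $\pi_T:=I/d_T$, and
\[
\cD_T(\omega):=\pi_T\otimes\Tr_T\omega .
\]
Schatten norms are denoted by $\|\cdot\|_p$, and logarithms are to base two. The letter $C$ denotes a constant that depends only on $k$ and may change from line to line.

\begin{fact}\label{fact:weyl}
Let $P$ be a tensor product of independent, uniformly random Weyl (generalised Pauli) operators, one for each party in $T$. Then $\E[P^\dagger\omega P]=\cD_T(\omega)$ and $\E[P^\dagger\otimes P]=\mathsf F/d_T$, where $\mathsf F$ is the swap. Keeping only the term $P=I$ shows that $\omega\le d_T^2\,\cD_T(\omega)$ for $\omega\ge0$.
\end{fact}

\begin{fact}\label{fact:haar}
Let $d=d_T\ge2$, let $W$ be Haar distributed in $SU(d)$ acting on $A_T$, and let $\omega\ge0$. Let $\{X_a\}$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian operators on $A_T$. Then $\sum_aX_a\omega X_a=d\,\cD_T(\omega)-\omega/d$. Moreover:
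\begin{enumerate}
\item If $N=WN_0W^\dagger$ with $\Tr N_0=0$, then $\E N=0$ and
\[
\E[N\omega N^\dagger]=\frac{\|N_0\|_2^2}{d^2-1}\sum_aX_a\omega X_a\le\tfrac43\|N_0\|_\infty^2\,\cD_T(\omega);
\]
\item For a smooth vector valued function $F$, with $\partial_aF(W):=\frac{d}{ds}F(e^{isX_a}W)|_{s=0}$,
\[
\E\|F\|^2\le\|\E F\|^2+\frac4{3d}\sum_a\E\|\partial_aF\|^2 .
\]
\end{enumerate}
\end{fact}
The first claim is Schur's lemma for the adjoint representation. The second is the Poincar\'e inequality on $SU(d)$, whose least non-zero Casimir eigenvalue is $d-1/d\ge3d/4$.

\begin{fact}[\cite{dr}]\label{fact:dr}
For $\rho,\Delta\ge0$, let $M:=(\rho+\Delta)^{-1/2}\rho^{1/2}$, with the inverse taken on the support. Then $\|M\|_\infty\le1$ and $M^\dagger(\rho+\Delta)M=\rho$. For $0\le\omega\le\rho+\Delta$, both $\|(M-I)\omega^{1/2}\|_2^2$ and $\|(M^\dagger-I)\omega^{1/2}\|_2^2$ are at most $2\Tr\Delta$.
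\end{fact}
Indeed, as $M$ is a contraction, both quantities are at most $\Tr[(\rho+\Delta)(2I-M-M^\dagger)]$, and $\Tr[(\rho+\Delta)^{1/2}\rho^{1/2}]\ge\Tr\rho$.

\begin{fact}[\cite{audenaert,qww,petz}]\label{fact:renyi}
Suppose the support of $\sigma$ contains that of $\rho$. The quantity $D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\Tr[\rho^\alpha\sigma^{1-\alpha}]$ is additive and tends to the relative entropy $D(\rho\|\sigma)$ as $\alpha\to1$. For $0<\alpha<1$,
\[
D_H^\epsilon(\rho\|\sigma)\ge D_\alpha(\rho\|\sigma)-\tfrac{\alpha}{1-\alpha}\log\tfrac1\epsilon .
\]
For $1<\alpha\le2$ and $0\le\Lambda\le I$, we have $\Tr[\Lambda\rho]\le(2^{D_\alpha(\rho\|\sigma)}\Tr[\Lambda\sigma])^{(\alpha-1)/\alpha}$.
\end{fact}

We will take linear combinations of tests, so we work with arbitrary operators. Define the \emph{error} of an operator $Y$ on a state $\rho$, and its \emph{cost} on $\omega\ge0$, by
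\[
e_\rho(Y):=\|(Y-I)\rho^{1/2}\|_2,\qquad q(Y,\omega):=\Tr[Y^\dagger\omega Y].
\]
If $Y$ is a contraction, then $e_\rho(YY')\le e_\rho(Y)+e_\rho(Y')$.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item Let $\omega_1,\dots,\omega_r\ge0$ commute with each other, and let $Y_1,\dots,Y_r$ be operators. There is an operator $Y$ with $e_\rho(Y)^2\le\sum_se_\rho(Y_s)^2$ and $q(Y,\omega_s)\le q(Y_s,\omega_s)$ for all $s$.
\item If $e_\rho(Y)\le\eta$ and $\eta>0$, there is a projector $\Pi$ with $\Tr[\Pi\rho]\ge1-4\eta^2$ and $\Tr[\Pi\omega]\le q(Y,\omega)/\eta^2$ for all $\omega\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\{v_a\}$ be a common eigenbasis of the $\omega_s$, and $\{u_b\}$ an eigenbasis of $\rho$ with eigenvalues $\lambda_b$. With $Y_{ab}:=\bra{v_a}Y\ket{u_b}$,
\[
e_\rho(Y)^2=\sum_{a,b}\lambda_b\,|Y_{ab}-\langle v_a|u_b\rangle|^2,\qquad
q(Y,\omega_s)=\sum_{a,b}\bra{v_a}\omega_s\ket{v_a}\,|Y_{ab}|^2 .
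\]
For Claim 1, let $Y_{ab}$ be whichever of the numbers $(Y_s)_{ab}$ has least modulus. For Claim 2, let $\Pi$ project onto the eigenvalues of $YY^\dagger$ above $\eta^2$. Then $\Pi\le YY^\dagger/\eta^2$, and $\|(I-\Pi)\rho^{1/2}\|_2\le e_\rho(Y)+\|(I-\Pi)Y\|_\infty\le2\eta$.
\end{proof}
When the data are random, we take these bases to be Borel functions of the data.

\section{Tilting by a random rotation}\label{sec:tilt}

We first enlarge the family of negative hypotheses. Fix a state $\sigma_i$ on each $A_i$. Later these will be the unrotated one party marginals.

\begin{definition}
A \emph{colouring} is a map $c:[k]\to\{0,\star,1,\dots,k\}$. The colours $1,\dots,k$ are called \emph{positive}. For a state $\rho$, put $S_j:=c^{-1}(j)$ and
\[
\rho_c:=\pi_{c^{-1}(0)}\otimes\bigotimes_{i:c(i)=\star}\sigma_i\otimes\bigotimes_{j=1}^k\rho_{S_j}.
\]
\end{definition}

Write $c[T\to j]$ for $c$ with all of $T$ recoloured $j$. Recolouring by $0$ is called \emph{erasing}; note that $\cD_T(\rho_c)=\rho_{c[T\to0]}$. Write $c'\le c$ if $c'$ is obtained from $c$ by erasing some parties. Let $\cE_T(c)$ consist of the colourings $c[T\cap c^{-1}(K)\to0]$, where $K$ ranges over all sets of colours. Define
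\[
V(c,c'):=\{i:c'(i)\notin\{0,c(i)\}\},\qquad w(c,c'):=d_{V(c,c')}^{-2}.
\]
Then $V(c,c'')\subseteq V(c,c')\cup V(c',c'')$. This and Fact~\ref{fact:weyl} give
\begin{equation}\label{eq:w}
w(c,c')\,w(c',c'')\le w(c,c''),\qquad
w(c,c')\,\rho_{c'}\le\rho_{c'[V(c,c')\to0]},
\end{equation}
and the last colouring satisfies $c'[V(c,c')\to0]\le c$.

\begin{definition}
Let $T\neq\emptyset$, $d=d_T$ and $0<\theta\le1$. Let $G_0$ be a diagonal matrix with $\lfloor d/2\rfloor$ entries $1$, as many entries $-1$, and one zero if $d$ is odd. A \emph{$\theta$-gate on $T$} is the random unitary $U:=e^{i\theta G}$, where $G:=WG_0W^\dagger$ and $W$ is Haar distributed on $A_T$.
\end{definition}
Clearly $\|U-I\|_\infty\le\theta$. The next proposition takes the place of Sen's smoothing estimate. Its point is that all the colourings in Claim 1 are constant on $T$.

\begin{proposition}\label{prop:gate}
Let $U$ be a $\theta$-gate on $T$ and $\rho':=U\rho U^\dagger$. Let $N:=WN_0W^\dagger$, with the same $W$, where $\Tr N_0=0$ and $\|N_0\|_\infty\le1$. Let $c$ be a colouring and $J$ the set of positive colours that it uses on $T$. Then:
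\begin{enumerate}
\item $\displaystyle\E[N\rho'_cN^\dagger]\le C\sum_{j\in J\cup\{0\}}w(c,c[T\to j])\,\rho_{c[T\to j]}$;
\item $\displaystyle\E[L\rho'_cL^\dagger]\le C\sum_{c'\in\cE_T(c)}\rho_{c'}$ for each $L\in\{I,N,U^\dagger\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The weight in Claim 1 is $1$ for $j=0$ and $d_{T\setminus S_j}^{-2}$ for $j\in J$. By Equation~\ref{eq:w}, Claim 1 implies Claim 2 for $L=N$. Put $u:=\Tr[U]/d$, a deterministic number. Since $(U^\dagger-\bar uI)/2$ is an admissible $N$, the case $L=U^\dagger$ follows from the other two. It remains to prove Claim 1, and Claim 2 for $L=I$. We use induction on $m:=|J|$, and abbreviate $c_0:=c[T\to0]$ and $c_j:=c[T\cap S_j\to0]$ for $j\in J$.

For each $j\in J$, take a purified copy of the whole state $\rho$. Let $\ket\Omega$ be their tensor product with a purification of the remaining factors of $\rho_c$. Call the registers that carry $\rho_c$ \emph{visible}; in copy $j$ these are $A_{S_j}$. Call all other registers \emph{hidden}. Write $M^{(j)}$ for an operator $M$ acting on $A_T$ in copy $j$, and $L^{\rm vis}$ for $L$ acting on the visible $A_T$. Fix a vector $y$ in the visible space, and write $\langle\omega\rangle:=\bra y\omega\ket y$. The hidden vector
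\[
F(L;(M_j)_{j\in J}):=\bra y\,L^{\rm vis}\prod_{j\in J}M_j^{(j)}\,\ket\Omega
\]
is multilinear in its arguments. For $L\in\{I,N\}$ let $F_L:=F(L;U,\dots,U)$, so that $\|F_L\|^2=\langle L\rho'_cL^\dagger\rangle$.

\medskip\noindent\emph{The fluctuation of $F_L$.}
The derivative $\partial_aF_L$ is a sum of at most $2(m+1)$ terms. In each term, one argument is multiplied by $\pm iX_a$ on the left or on the right. We sum the squared norm of such a term over $a$, using $\sum_aX_a\omega X_a\le d\,\cD_T(\omega)$.

Suppose the argument belongs to copy $j$. We have $\cD_T(U\rho U^\dagger)=U\cD_T(\rho)U^\dagger=\cD_T(\rho)$, whose marginal on $S_j$ is $\pi_{S_j\cap T}\otimes\rho'_{S_j\setminus T}$. So the sum is at most $d\,\langle L\rho'_{c_j}L^\dagger\rangle$. Suppose the argument is $N$. Both $\cD_T(N\omega N^\dagger)$ and $N\cD_T(\omega)N^\dagger$ are at most $\cD_T(\omega)$, and $\cD_T(\rho'_c)=\rho_{c_0}$. So the sum is at most $d\,\langle\rho_{c_0}\rangle$. Fact~\ref{fact:haar} now gives
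\begin{equation}\label{eq:var}
\E\langle L\rho'_cL^\dagger\rangle\le\|\E F_L\|^2+C\langle\rho_{c_0}\rangle+C\sum_{j\in J}\E\langle L\rho'_{c_j}L^\dagger\rangle .
\end{equation}

\medskip\noindent\emph{Integration by parts.}
The tensor $\E[N\otimes U^{\otimes m}]$ is invariant under conjugating all its factors by the same unitary. Differentiating, for every operator $P$ on $A_T$ we get
\[
\E\big[[P,N]\otimes U^{\otimes m}\big]=\sum_{j\in J}\E\big[N\otimes U\otimes\cdots\otimes(UP-PU)\otimes\cdots\otimes U\big],
\]
with the modified factor in position $j$. Multiply the first factor by $P^\dagger$ on the left, and average over the $P$ of Fact~\ref{fact:weyl}. As $N$ is traceless, $P^\dagger[P,N]$ averages to $N$. Using $\mathsf F(N\otimes I)=(I\otimes N)\mathsf F$ on the right hand side,
\begin{equation}\label{eq:parts}
\E[N\otimes U^{\otimes m}]=\sum_{j\in J}\E_{W,P}\big[P^\dagger\otimes U\otimes\cdots\otimes(UNP-NPU)\otimes\cdots\otimes U\big].
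\end{equation}

\medskip\noindent\emph{The mean of $F_I$.}
By Fact~\ref{fact:weyl}, the right hand side of Equation~\ref{eq:parts} has operator norm at most $2m/d$. Apply this with $N=(U-uI)/2$, replacing the factors $U$ by $uI$ one at a time. We obtain $\E[U^{\otimes m}]=u^mI+R$ with $\|R\|_\infty\le2m^2/d$. The operator $R$ acts only on the registers $A_T$ of the copies. Hence the visible marginal $\omega$ of $R\ket\Omega$ satisfies $\Tr_T\omega\le\|R\|_\infty^2\Tr_T\rho_c$, and $\omega\le4m^4\rho_{c_0}$ by Fact~\ref{fact:weyl}. Therefore
\begin{equation}\label{eq:meanI}
\|\E F_I\|^2\le2\langle\rho_c\rangle+8m^4\langle\rho_{c_0}\rangle .
\end{equation}

\medskip\noindent\emph{The mean of $F_N$.}
By Equation~\ref{eq:parts}, $\E F_N$ is a signed sum of $2m$ vectors of the form
\[
\E_{W,P}\,\bra y\,(P^\dagger)^{\rm vis}M^{(j)}P^{(j)}\ket{\Omega'} .
\]
Here either $M=UN$ and $\Omega'=\prod_{l\neq j}U^{(l)}\Omega$, or $M=N$ and $\Omega'=\prod_lU^{(l)}\Omega$. Split $P$ into its independent factors on $T\cap S_j$ and $T\setminus S_j$. The two occurrences of the first factor act on the same registers. Averaging it replaces $M$ by its normalised partial trace $\tilde M$ over $T\cap S_j$, a contraction on hidden registers. The two occurrences of the second factor act on different registers, and averaging it gives a swap. Thus
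\[
\E_P\big[(P^\dagger)^{\rm vis}M^{(j)}P^{(j)}\big]=\tilde M\,\Sigma/d_{T\setminus S_j},
\]
where $\Sigma$ exchanges the visible $A_{T\setminus S_j}$ with the hidden $A_{T\setminus S_j}$ of copy $j$.

After the exchange, copy $j$ supplies the visible parties $S_j\cup T$. Every other copy $l$ supplies only $S_l\setminus T$, whose marginal is unaffected by $U^{(l)}$. So the visible marginal of $\Sigma\ket{\Omega'}$ is $\rho_{c[T\to j]}$ or $U\rho_{c[T\to j]}U^\dagger$. By Fact~\ref{fact:haar} applied to $U-uI$, we have $\E[U\omega U^\dagger]\le\omega+6\cD_T(\omega)$. Convexity of the squared norm yields
\begin{equation}\label{eq:meanN}
\|\E F_N\|^2\le C\langle\rho_{c_0}\rangle+C\sum_{j\in J}d_{T\setminus S_j}^{-2}\langle\rho_{c[T\to j]}\rangle .
\end{equation}

Finally, substitute Equations~\ref{eq:meanI} and \ref{eq:meanN} into Equation~\ref{eq:var}. For $m=0$ this proves both claims. For $m>0$, the colouring $c_j$ uses only the positive colours $J\setminus\{j\}$ on $T$, and their classes are unchanged. Also $c_j[T\to l]=c[T\to l]$ and $\cE_T(c_j)\subseteq\cE_T(c)$. The induction hypothesis therefore bounds the remaining terms. Since $y$ was arbitrary, the proof is complete.
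\end{proof}

\section{Switching between two tests}\label{sec:switch}

Keep the notation of Proposition~\ref{prop:gate}. The deterministic number $t:=\Tr[U^\dagger G]/d$ satisfies
\[
|t|=\frac{2\lfloor d/2\rfloor}{d}\sin\theta\ge\frac\theta2 .
\]
Given operators $Y_0,Y_1$ that do not depend on the gate, define their \emph{switch} by
\[
Y:=\big(UY_0+t^{-1}G(Y_1-Y_0)\big)U^\dagger .
\]

\begin{proposition}\label{prop:switch}
The switch has the following properties:
\begin{enumerate}
\item $e_{\rho'}(Y)\le\frac5\theta\max\{e_\rho(Y_0),e_\rho(Y_1)\}$ for every outcome of the gate;
\item If $c$ takes a single positive value on $T$, then
\[
\E\,q(Y,\rho'_c)\le q(Y_1,\rho_c)+C\theta^{-2}\big(q(Y_0,\rho_{c[T\to0]})+q(Y_1,\rho_{c[T\to0]})\big);
\]
\item For every $c$,
\[
\E\,q(Y,\rho'_c)\le C\theta^{-2}\Big(\sum_{c'\in\cE_T(c)}q(Y_0,\rho_{c'})+\sum_{j\in J\cup\{0\}}w(c,c[T\to j])\,q(Y_1,\rho_{c[T\to j]})\Big).
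\]
\end{enumerate}
\end{proposition}
\begin{proof}
Claim 1 is the triangle inequality applied to
\[
(Y-I)U\rho^{1/2}=U(Y_0-I)\rho^{1/2}+t^{-1}G(Y_1-Y_0)\rho^{1/2}.
\]

In Claim 2 we have $\rho'_c=U\rho_cU^\dagger$, so $q(Y,\rho'_c)=q(U^\dagger YU,\rho_c)$. Now $U^\dagger YU=Y_1+N(Y_1-Y_0)$, where $N:=t^{-1}U^\dagger G-I$ is traceless and $\|N\|_\infty\le3/\theta$. By Fact~\ref{fact:haar} the cross terms average to zero, and $\E[N^\dagger\rho_cN]\le12\,\theta^{-2}\rho_{c[T\to0]}$.

For Claim 3, write $YU=UY_0-t^{-1}GY_0+t^{-1}GY_1$. The cost of $Y$ is at most three times the sum of the costs of these terms. Bound the first two by Claim 2 of Proposition~\ref{prop:gate}, and the third by Claim 1.
\end{proof}

As a warmup, take $k=3$ and the crossing hypotheses $\rho_{12}\otimes\pi_3$ and $\pi_1\otimes\rho_{23}$. Use one gate on $T=\{1,2\}$. Up to a factor $C\theta^{-2}$, the switch handles the rotated versions of both, provided that
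\begin{itemize}
\item $Y_0$ has small cost on $\pi_1\otimes\rho_{23}$, $\pi_{12}\otimes\rho_3$ and $\pi_{123}$;
\item $Y_1$ has small cost on $\rho_{12}\otimes\pi_3$, $\pi_{12}\otimes\rho_3$, $\pi_{123}$ and $d_1^{-2}\rho_{123}$.
\end{itemize}
The first list never joins parties $1$ and $2$ in a marginal. The second treats them as a single party. Neither contains the crossing pair. The general construction repeats this step.

\section{The joint typicality lemma without augmentation}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $k$ there is a constant $C_k$ with the following property. Given $A_1,\dots,A_k$ and $0<\delta\le1$, there is a random unitary $U$ on $A_{[k]}$ that always satisfies $\|U-I\|_\infty\le\delta$, and whose distribution depends only on $\delta$ and the dimensions. For every state $\rho$ and $0<\epsilon<1$, there is a random projector $\Pi$ on $A_{[k]}$, defined on the same probability space, such that $\rho':=U\rho U^\dagger$ satisfies:
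\begin{enumerate}
\item $\Tr[\Pi\rho']\ge1-C_k\,\delta^{-k(k+1)}\epsilon$ always;
\item $\displaystyle\E\max_\sP\ 2^{D_H^\epsilon(\rho\|\rho_\sP)}\Tr[\Pi\rho'_\sP]\le C_k\,\epsilon^{-k-1}$, where $\sP$ ranges over all partitions of $[k]$.
\end{enumerate}
The maximum may also range over all ways of replacing some one party factors $\rho'_i$ of $\rho'_\sP$ by the unrotated marginals $\rho_i$.
\end{theorem}

\noindent\textbf{Remark:} The last sentence covers the hypotheses met in position based coding~\cite{ajw,qww}. There, the test for a wrong message sees a marginal of the perturbed state on some registers, and unperturbed one party marginals on the others.

\medskip
We now state the technical proposition behind the theorem. Call a colouring \emph{full} if it does not use $0$. Fix a number $\beta_p>0$ for each full colouring $p$. A family of \emph{seeds} is a choice of one operator $Z_p$ for each $p$. Its quality is measured by
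\[
H(\rho,Z):=\sum_{p\text{ full}}\ \sum_{c\le p}q(Z_p,\rho_c)/\beta_p .
\]

\begin{proposition}\label{prop:tech}
Let $h:=k(k+1)/2$ and $0<\theta\le1$. There is a product $U$ of fewer than $2^h$ independent $\theta$-gates, on a sequence of sets depending only on $k$, with the following property. For every state $\rho$ and all seeds with $e_\rho(Z_p)\le\eta$, there is an operator $Y$, depending on the gates, such that $\rho':=U\rho U^\dagger$ satisfies
\[
e_{\rho'}(Y)\le C\theta^{-h}\eta\ \text{ always},\qquad
\E\sum_{p\text{ full}}q(Y,\rho'_p)/\beta_p\le C\theta^{-2h}H(\rho,Z).
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{sec:app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the $U$ of Proposition~\ref{prop:tech} with $\theta:=2^{-h}\delta$, so that $\|U-I\|_\infty\le\delta$. Put $\sigma_i:=\rho_i$. A full colouring $p$ defines a partition $\sP$, whose blocks are the non-empty positive colour classes and the singletons coloured $\star$. Then $\rho_p=\rho_\sP$, and the states $\rho'_p$ are exactly the negative hypotheses of the theorem. Put $\beta_p:=\beta_\sP$. This is positive because the support of $\rho_\sP$ contains that of $\rho$.

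We construct the seeds. Let $\Lambda$ be an optimal test for $\beta_\sP$. We have
\[
\sum_{c\le p}\rho_c=2^k\bigotimes_{S\in\sP}\omega_S,\qquad
\omega_S:=2^{-|S|}\sum_{T\subseteq S}\cD_T(\rho_S).
\]
Fact~\ref{fact:dr}, applied to $\rho_S$ and $\Delta=\epsilon\omega_S$, gives a contraction $M_S$ on $A_S$ with $M_S^\dagger\omega_SM_S\le\rho_S/\epsilon$ and $e_\rho(M_S)\le\sqrt{2\epsilon}$. Put $Z_p:=(\bigotimes_SM_S)\Lambda$. Then
\[
e_\rho(Z_p)\le(1+k\sqrt2)\sqrt\epsilon,\qquad
\sum_{c\le p}q(Z_p,\rho_c)\le2^k\epsilon^{-k}\Tr[\Lambda^2\rho_\sP]\le2^k\epsilon^{-k}\beta_p .
\]
So $H(\rho,Z)\le C\epsilon^{-k}$. Proposition~\ref{prop:tech} gives $Y$ with error at most $\eta':=C\theta^{-h}\sqrt\epsilon$, where we may take $C\ge1$. Round $Y$ to a projector $\Pi$ by Proposition~\ref{prop:basic}, with parameter $\eta'$. Then $\Tr[\Pi\rho']\ge1-4\eta'^2$, and
\[
\E\sum_p\Tr[\Pi\rho'_p]/\beta_p\le C\theta^{-2h}\epsilon^{-k}/\eta'^2\le C\epsilon^{-k-1}.\qedhere
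\]
\end{proof}

\section{The size of the rotation in the asymptotic iid setting}\label{sec:iid}

We now give party $i$ the space $A_i^{\otimes n}$. Since the rotation does not depend on the state, it can be fixed once for all states.

\begin{corollary}\label{cor:iid}
Fix $A_1,\dots,A_k$, and let $0<\delta_n\le1$ satisfy $\log(1/\delta_n)=o(n)$. There are unitaries $U_n$ with $\|U_n-I\|_\infty\le\delta_n$ such that the following holds for every state $\rho$ on $A_{[k]}$. With $\rho'_n:=U_n\rho^{\otimes n}U_n^\dagger$, there are projectors $\Pi_n$ satisfying
\[
\Tr[\Pi_n\rho'_n]\to1,\qquad
\Tr[\Pi_n(\rho'_n)_\sP]\le2^{-nD(\rho\|\rho_\sP)+o(n)}\quad\text{for every partition }\sP .
\]
\end{corollary}
\begin{proof}
Let $d:=d_{[k]}$. Take a net of $n^{O(1)}$ states $\mu$ with mesh $1/(nd)$ in operator norm. Replace each $\mu$ by the state $\nu:=(\mu+I/(nd))/(1+1/n)$. Every $\rho$ then satisfies $\rho\le(1+1/n)\nu_n$ for some member $\nu_n$. Hence $\nu_n\to\rho$ and $\rho^{\otimes n}\le3\nu_n^{\otimes n}$.

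Apply Theorem~\ref{thm:main} to each $\nu^{\otimes n}$, with $\epsilon_n:=\delta_n^{k(k+1)}/(n+1)$. Sum Claim 2 over the net, and fix an outcome $U_n$ for which the sum is at most its mean, which is $2^{o(n)}$. For a given $\rho$, use the projector belonging to $\nu_n$. Passing from $\nu_n$ to $\rho$ multiplies each error probability by at most $3^k$. So the projector rejects $\rho'_n$ with probability $O(1/n)$. By Fact~\ref{fact:renyi}, for each fixed $0<\alpha<1$ it accepts $(\rho'_n)_\sP$ with probability at most $2^{-nD_\alpha(\nu_n\|(\nu_n)_\sP)+o(n)}$. The map $\nu\mapsto D_\alpha(\nu\|\nu_\sP)$ is continuous. Let $n\to\infty$ and then $\alpha\to1$.
\end{proof}

The condition on $\delta_n$ cannot be relaxed, even if the perturbation may depend on the state and need not be unitary.

\begin{theorem}\label{thm:lower}
Let $\rho$ be a full rank state on three systems $A,B,C$ whose modular commutator $i\Tr\big[\rho\,[\log\rho_{AB},\log\rho_{BC}]\big]$ is non-zero. For every $r>0$ there is $\gamma>0$ such that the following holds for all large $n$. If $\rho'$ is a state with $\|\rho'-\rho^{\otimes n}\|_1\le2^{-rn}$, and $0\le\Pi\le I$ satisfies $\Tr[\Pi\rho']\ge1/2$, then
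\[
\Tr[\Pi\rho'_\sP]\ge2^{-n(D(\rho\|\rho_\sP)-\gamma)}
\]
for at least one of the partitions $\sP_1:=\{AB,C\}$ and $\sP_2:=\{A,BC\}$.
\end{theorem}
\begin{proof}
Put $\omega_j:=\rho_{\sP_j}$ and $D_j:=D(\rho\|\omega_j)$. Suppose the inequality fails for both partitions, with $\gamma$ to be chosen below.

We first return to the unperturbed hypotheses. For each of the four blocks $S$, apply Fact~\ref{fact:dr} to $\rho'_S$, with $\Delta$ the positive part of $\rho_S^{\otimes n}-\rho'_S$. This gives a contraction $M_S$ with $M_S^\dagger\rho_S^{\otimes n}M_S\le\rho'_S$. Put $K_j:=\Pi^{1/2}\bigotimes_{S\in\sP_j}M_S^\dagger$. Then, for $j=1,2$ and every state $\tau\le2^{r/2}\rho$,
\begin{equation}\label{eq:transfer}
\Tr[K_j\omega_j^{\otimes n}K_j^\dagger]\le2^{-n(D_j-\gamma)},\qquad
\big\|(K_j-\Pi^{1/2})(\tau^{1/2})^{\otimes n}\big\|_2\le3\cdot2^{-rn/4}.
\end{equation}

For complex $z$, let $v(z):=\omega_1^z\rho^{1/2-z}$ and $\tau_z:=v(z)v(z)^\dagger/\|v(z)\|_2^2$. For real $s$ we have $\tau_{is}=\omega_1^{is}\rho\,\omega_1^{-is}$. The derivative of $D(\tau_{is}\|\omega_2)$ at $s=0$ is a non-zero multiple of $\Tr\big[\rho\,[\log\omega_1,\log\omega_2]\big]$. Nested or disjoint pairs of blocks contribute nothing to this trace, so the derivative is non-zero by hypothesis. We can therefore choose a small real $s_0$, and then $\alpha\in(1,2]$ and $\kappa>0$, such that
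\[
\tau_z\le2^{r/2}\rho,\qquad D_\alpha(\tau_z\|\omega_2)\le D_2-2\kappa
\]
for all $z$ in a neighbourhood $\mathcal N$ of $is_0$. Assume $\gamma\le\kappa$. By Fact~\ref{fact:renyi}, the test $K_2^\dagger K_2$ accepts $\tau_z^{\otimes n}$ with probability at most $2^{-n\kappa(\alpha-1)/\alpha}$. The second part of Equation~\ref{eq:transfer} transfers this to $K_1$. So there is $\lambda>0$, independent of $\gamma$, such that for large $n$,
\begin{equation}\label{eq:dip}
\|K_1v(z)^{\otimes n}\|_2\le2^{-\lambda n}\|v(z)\|_2^n\qquad(z\in\mathcal N).
\end{equation}

For small $x>0$, consider on the strip $-x\le\operatorname{Re}z\le1/2$ the function
\[
f(z):=\tfrac1n\log\|K_1v(z)^{\otimes n}\|_2+D_1\operatorname{Re}z .
\]
It is subharmonic and bounded above. By Equation~\ref{eq:transfer}, $f(0)\ge-1/n$ for large $n$. On the right edge $v(z)$ is $\omega_1^{1/2}$ times a unitary, so $f\le\gamma/2$ there. On the left edge,
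\[
\|v(z)\|_2^2=\Tr[\omega_1^{-2x}\rho^{1+2x}]=2^{2xD_1+O(x^2)} .
\]
Hence $f\le ax^2$ on that edge, for a constant $a>0$ depending only on $\rho$. By Equation~\ref{eq:dip}, $f\le ax^2-\lambda$ on the part of the edge inside $\mathcal N$.

With $\ell:=x+1/2$, harmonic measure from the point $0$ has density
\[
\frac{\sin(\pi x/\ell)}{2\ell\,\big(\cosh(\pi s/\ell)-\cos(\pi x/\ell)\big)}
\]
at $-x+is$. So for small $x$ that part of the edge has measure at least $bx$, with $b>0$ depending only on $\mathcal N$. We conclude that
\[
-1/n\le f(0)\le\gamma/2+ax^2-\lambda bx .
\]
Choose $x$, and then $\gamma$, so that the right hand side is negative. This is a contradiction for large $n$.
\end{proof}

An example on three qubits, in terms of the Pauli matrices, is
\[
\rho=\tfrac18\Big(I+\tfrac12\big(Z\otimes X\otimes I+I\otimes Y\otimes Z+Z\otimes Z\otimes Z\big)\Big).
\]
The three Pauli products anticommute, so the eigenvalues are $(1\pm\sqrt3/2)/8$. The commutator of $\log\rho_{AB}$ and $\log\rho_{BC}$ is a non-zero multiple of $Z\otimes Z\otimes Z$, whose expectation is $1/2$. This state describes a two sender multiple access channel with independent uniform input bits $A,C$ and a qubit output $B$.

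\medskip
\noindent\textbf{Remark:} Sen's two sender construction \cite[Section 4]{sen} replaces $\rho^{\otimes n}$ by a state of the form $\rho^{\otimes n}\otimes\xi$, where the senders' parts of $\xi$ are maximally mixed labels of some dimension $L$. By Fact~\ref{fact:weyl}, $\xi\le L^2\xi_{\sP_j}$ for $j=1,2$. Feeding $\xi$ into an augmented test therefore gives a test for $\rho^{\otimes n}$ itself, with false acceptance probabilities at most $L^2$ times larger. By Theorem~\ref{thm:lower}, any construction of this form needs $L=2^{\Omega(n)}$ to attain both exponents for the above example. So Theorem~\ref{thm:main} cannot be obtained merely by shrinking the labels.

\section{Conclusion and open problems}\label{sec:concl}

We have shown that, up to dimension independent losses, a small rotation chosen without looking at the state makes the tests against all products of marginals compatible. For $n$ copies and all Stein exponents, any subexponentially small angle is enough, and for some states every exponentially small angle is too little.

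Some of our gates act on many parties at once, and it is open whether two party gates suffice for arbitrary local dimensions. We also do not know the best power of $\delta$ in Theorem~\ref{thm:main}, or whether the factor $\epsilon^{-k-1}$ can be removed. Finally, one would like a version with classical conditioning registers that are left untouched, as in Sen's classical quantum lemma.

\appendix
\section{Proof of Proposition~\ref{prop:tech}}\label{sec:app}

In \ref{sub:tree} we arrange the gates in a binary tree that discovers the blocks of a colouring one at a time. In \ref{sub:budget} we assign a budget to every colouring, and show that tests survive later gates. In \ref{sub:ind} we construct $Y$ by induction on the tree.

\subsection{Constructing $U$}\label{sub:tree}

A \emph{configuration} $\Gamma$ divides $[k]$ into some \emph{finished} blocks, a set $\Phi$ of \emph{fixed} parties, an \emph{open} block $B$ that may be empty, and a set $R$ of \emph{free} parties. It also specifies a set $X\subseteq R$ of \emph{excluded} parties, with $X=\emptyset$ if $B=\emptyset$. Let $\cF(\Gamma)$ be the set of colourings $c$ such that:
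\begin{itemize}
\item $c$ takes values in $\{0,\star\}$ on $\Phi$;
\item $c$ is constant, and different from $\star$, on $B$ and on each finished block;
\item a positive colour of a finished block is used nowhere else;
\item a positive colour of $B$ is not used on $X$.
\end{itemize}
The \emph{cells} of $\Gamma$ are its finished blocks, its open block and the singletons of $\Phi\cup R$. Every member of $\cF(\Gamma)$ is constant on cells, and erasing any union of cells keeps it in $\cF(\Gamma)$. Hence
\begin{equation}\label{eq:closed}
\cE_T(c)\subseteq\cF(\Gamma)\quad\text{if $c\in\cF(\Gamma)$ and $T$ is a union of cells of $\Gamma$.}
\end{equation}

Whenever $B\neq\emptyset$ and $X=R$, we declare $B$ finished and reset $B$ and $X$ to be empty. This changes neither the cells nor $\cF(\Gamma)$. If now $R=\emptyset$, then $\Gamma$ is a leaf. Otherwise let $i$ be the least element of $R\setminus X$, put $T:=B\cup\{i\}$, and define two children:
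\begin{itemize}
\item $\Gamma_1$ has open block $T$, free set $R\setminus\{i\}$ and no excluded parties;
\item $\Gamma_0$ is obtained by adding $i$ to $X$ if $B\neq\emptyset$, and by moving $i$ from $R$ to $\Phi$ if $B=\emptyset$.
\end{itemize}
The following properties are immediate from the definitions, for every $c\in\cF(\Gamma)$.
\begin{enumerate}
\item[(a)] If $c$ takes a single positive value on $T$, then $c\in\cF(\Gamma_1)$. Otherwise $c\in\cF(\Gamma_0)$.
\item[(b)] The colouring $c[T\to0]$ lies in both $\cF(\Gamma_0)$ and $\cF(\Gamma_1)$. If $c$ uses a positive colour $j$ on $T$, then $c[T\to j]\in\cF(\Gamma_1)$.
\item[(c)] $\Gamma_0$ has the same cells as $\Gamma$. The set $T$, and the corresponding set at every descendant of $\Gamma$, is a union of these cells.
\end{enumerate}

At the root every party is free, so its family contains all colourings. The first step from the root decreases $|R|$. When $|R|=m\ge1$, it decreases again within $m+1$ steps. So the height of the tree is at most $1+\sum_{m=1}^{k-1}(m+1)=h$.

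Put $U(\Gamma):=I$ at a leaf. At any other node put
\[
U(\Gamma):=U_T\,U(\Gamma_1)\,U(\Gamma_0),
\]
where $U_T$ is a fresh $\theta$-gate on $T$ and all gates are independent. Let $U$ be the unitary at the root. It has fewer than $2^h$ gates.

\subsection{Budgets and transport}\label{sub:budget}

For a colouring $c$, define
\[
b(c):=\min_{p\text{ full}}\ \beta_p/w(p,c).
\]
Then $b(p)\le\beta_p$ for full $p$. By the first inequality in Equation~\ref{eq:w},
\begin{equation}\label{eq:b}
w(c,c')\,b(c')\le b(c),\qquad\text{and in particular}\quad b(c')\le b(c)\ \text{ if }c'\le c .
\end{equation}
If $p$ attains the minimum for $c$, the second inequality in Equation~\ref{eq:w} gives
\begin{equation}\label{eq:seed}
q(Z_p,\rho_c)\le H(\rho,Z)\,b(c).
\end{equation}
Define
\[
Q_\Gamma(Y,\rho):=\sum_{c\in\cF(\Gamma)}q(Y,\rho_c)/b(c).
\]

To \emph{transport} an operator through a gate means to conjugate it by the gate, along with the state. This preserves its error. Suppose the operator does not depend on the gate. By Claim 2 of Proposition~\ref{prop:gate} with $L=U^\dagger$, its expected new cost at $c$ is at most $C$ times the sum of its old costs over $\cE_T(c)$. This has two consequences.
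\begin{enumerate}
\item[(d)] Transporting the seeds through any gate multiplies $H$ by at most $C$ in expectation.
\item[(e)] Transporting $Y$ through a gate on a union of cells of $\Gamma$ multiplies $Q_\Gamma$ by at most $C$ in expectation. Here we use Equations~\ref{eq:closed} and \ref{eq:b}.
\end{enumerate}
The number of gates is bounded in terms of $k$, so the same holds for any subtree of such gates.

\subsection{Constructing $Y$}\label{sub:ind}

Let $\Gamma$ be a node whose subtree has height $g$. We claim the following for every state $\rho$ and all seeds of error at most $\eta$. There is an operator $Y$, depending on the gates in $U(\Gamma)$, such that $\rho':=U(\Gamma)\rho\,U(\Gamma)^\dagger$ satisfies
\begin{equation}\label{eq:ind}
e_{\rho'}(Y)\le C\theta^{-g}\eta\ \text{ always},\qquad
\E\,Q_\Gamma(Y,\rho')\le C\theta^{-2g}H(\rho,Z).
\end{equation}

Suppose $\Gamma$ is a leaf. In every $\rho_c$ with $c\in\cF(\Gamma)$, a finished block $S$ carries $\rho_S$ or $\pi_S$, and a fixed party $i$ carries $\sigma_i$ or $\pi_i$. So these states commute with each other. For each $c$, choose a seed satisfying Equation~\ref{eq:seed}, and combine these seeds by Claim 1 of Proposition~\ref{prop:basic}. There are at most $(k+2)^k$ colourings, so Equation~\ref{eq:ind} holds with $g=0$.

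Now suppose $\Gamma$ is not a leaf. First apply $U(\Gamma_0)$. Obtain $Y_0$ from the induction hypothesis, and transport the seeds. Next, condition on these gates and apply $U(\Gamma_1)$. Obtain $Y_1$ from the induction hypothesis for the current state and seeds, and transport $Y_0$. Call the resulting state $\tilde\rho$. Both $Y_0$ and $Y_1$ have error at most $C\theta^{-(g-1)}\eta$ on $\tilde\rho$. By (c), (d) and (e),
\[
Q:=Q_{\Gamma_0}(Y_0,\tilde\rho)+Q_{\Gamma_1}(Y_1,\tilde\rho)
\qquad\text{satisfies}\qquad
\E\,Q\le C\theta^{-2(g-1)}H(\rho,Z).
\]

Condition on all the gates so far, apply $U_T$, and let $Y$ be the switch of $Y_0$ and $Y_1$. Claim 1 of Proposition~\ref{prop:switch} gives the error bound. To bound the cost, take $c\in\cF(\Gamma)$.

If $c$ takes a single positive value on $T$, use Claim 2 of Proposition~\ref{prop:switch}. By (a) and (b), each cost on its right hand side is at most $Q\,b(c)$ or $Q\,b(c[T\to0])\le Q\,b(c)$.

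Otherwise $c\in\cF(\Gamma_0)$, and we use Claim 3. By Equations~\ref{eq:closed} and \ref{eq:b}, each term involving $Y_0$ is at most $Q\,b(c)$. By (b) and Equation~\ref{eq:b}, each term involving $Y_1$ is at most
\[
w(c,c[T\to j])\,b(c[T\to j])\,Q\le Q\,b(c).
\]

In both cases the conditional expectation of $q(Y,\rho'_c)/b(c)$ is at most $C\theta^{-2}Q$. Summing over $c$ and averaging over the earlier gates proves Equation~\ref{eq:ind}. The induction has at most $h$ levels, so all constants depend only on $k$.

At the root we have $g\le h$, the family contains every full colouring $p$, and $b(p)\le\beta_p$. So Equation~\ref{eq:ind} implies Proposition~\ref{prop:tech}. \qed

\end{document}
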